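# A short proof of strong consistency for the diagonal componentwise ARH(1) estimator

Claude

*Autonomous unpublished manuscript*

**Summary**

Álvarez-Liébana (2017, Proposition 2) states that the diagonal componentwise estimator of the autocorrelation operator of an ARH(1) process is strongly consistent in operator norm. This note gives a short, self-contained proof under weaker hypotheses. The autocorrelation operator is written as a continuous function $f(C)$ of the autocovariance operator, and the estimator is compared with its empirical version $f(C_n)$. No eigenvector perturbation bound, condition on spectral gaps or exponential inequality is needed.

The same proposition asserts almost sure convergence of the plug-in predictor. This follows at once for bounded observations, a hypothesis which the original proof uses but the statement omits. Without that hypothesis the assertion is false. We give a counterexample, and a necessary and sufficient condition for the assertion to hold.

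## 1. Introduction

Forecasting a functional time series by autoregression requires inverting a compact covariance operator. The usual remedy is to keep finitely many empirical principal components. Consistency is then usually proved by comparing each empirical eigenvector with its theoretical counterpart. We show that this comparison is unnecessary in the diagonal framework.

Bosq (1991) introduced the autoregressive Hilbertian process of order one (ARH(1) process). Bosq (1999) found an autoregressive representation for its tensor square, and Bosq (2000) proved strong consistency of a non-diagonal projection estimator of the autocorrelation operator $\rho$. Menneteau (2005) obtained laws of the iterated logarithm for the empirical autocovariance operator. Hörmann & Kidziński (2015) proved weak consistency with a data-driven truncation. Their result on prediction needs no separation of the eigenvalues, while their operator-norm result uses eigenvector perturbation. Estimators of ridge type, which avoid principal components, are studied in Mas (2000), Caponera & Panaretos (2022) and Mas & Roche (2026). Analytic functions of empirical covariance operators are treated in Cupidon et al. (2007).

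In the diagonal framework, $\rho$ shares its eigenvectors with the autocovariance operator $C$. Álvarez-Liébana et al. (2017) treated known eigenvectors, and noted that this framework arises when the two operators are related by a continuous function. Álvarez-Liébana (2017), referred to as AL below, stated strong consistency for unknown eigenvectors. Ruiz-Medina & Álvarez-Liébana (2019) later studied the trace norm and a different diagonal estimator, again through eigenvector perturbation. Their prediction result assumes bounded observations. For the estimator of AL, we know of no earlier proof other than the original one.

Our starting point is the converse of the observation of Álvarez-Liébana et al. (2017): the assumptions of AL *force* $\rho=f(C)$ for a continuous $f$. The operator $f(C_n)$ converges to $\rho$, and it is diagonal in the same basis as the estimator. Only scalars then remain to be compared.

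The note is arranged as follows. Section 2 contains the assumptions and results, and Section 3 compares the argument with the original one. All proofs are in the Supplementary Material at the end. Sections S.1–S.2 form the complete consistency proof. Section S.3 settles the prediction assertion for unbounded observations, and Section S.4 deals with two related statements of AL.

## 2. ARH(1) diagonal componentwise estimation and prediction

### 2.1. The model in the diagonal framework

Let $H$ be a real separable Hilbert space. Write $\|\cdot\|_{\mathcal L}$ for the operator norm, and $\|\cdot\|_{\mathcal S}$ for the norm of the Hilbert space $\mathcal S(H)$ of Hilbert–Schmidt operators. Put $x\otimes y=\langle x,\cdot\rangle y$. Consider the stationary solution $X_n=\sum_{h\ge0}\rho^h\varepsilon_{n-h}$ of

$$
X_n=\rho X_{n-1}+\varepsilon_n,\qquad n\in\mathbb Z,\qquad \|\rho\|_{\mathcal L}<1,
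$$

where the $\varepsilon_n$ are i.i.d., centred and square integrable. The assumptions keep their labels from AL.

**Assumption A1.** For an orthonormal basis $\{\phi_j\}$ of $H$, we have $C=\mathrm E\{X_0\otimes X_0\}=\sum_jC_j\,\phi_j\otimes\phi_j$, with $C_1>C_2>\dots>0$ and $\sum_jC_j<\infty$.

**Assumption A2.** $\rho=\sum_j\rho_j\,\phi_j\otimes\phi_j$, with $\sum_j\rho_j^2<\infty$.

**Assumption A3.** $\mathrm E\|X_0\|^4<\infty$.

As in AL, the subscript $n$ alone marks the empirical operators

$$
C_n=\frac1n\sum_{i=0}^{n-1}X_i\otimes X_i,\qquad D_n=\frac1{n-1}\sum_{i=0}^{n-2}X_i\otimes X_{i+1}.
$$

Let $\{\phi_{n,j}\}$ be an orthonormal basis of eigenvectors of $C_n$, with eigenvalues $C_{n,1}\ge C_{n,2}\ge\dots\ge0$. Throughout, $k_n<n$ are positive integers with $k_n\to\infty$. The estimator is

$$
\widetilde\rho_{k_n}=\sum_{j=1}^{k_n}\widetilde\rho_{n,j}\,\phi_{n,j}\otimes\phi_{n,j},\qquad
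\widetilde\rho_{n,j}=\frac{\langle D_n\phi_{n,j},\phi_{n,j}\rangle}{C_{n,j}}.\tag{1}
$$

**Assumption A5** of AL requires $C_{n,k_n}>0$ a.s. We do not need it. Set $\widetilde\rho_{n,j}=0$ when the denominator vanishes; the proof shows that, almost surely, this affects only finitely many $n$.

### 2.2. Strong consistency with unknown eigenvectors

Let $\Lambda_k=\max_{j\le k}(C_j-C_{j+1})^{-1}$ and $a_j=2\sqrt2/\min_{l\ne j}|C_j-C_l|$. Proposition 2 of AL assumes **A1–A3**, **A5** and, for some $\beta>1/2$,

$$
\begin{gathered}
\Lambda_{k_n}=o\big(n^{1/4}(\ln n)^{\beta-1/2}\big),\qquad k_nC_{k_n}<1\ \text{ for large }n,\\
\frac1{C_{k_n}}\sum_{j=1}^{k_n}a_j=\mathcal O\big(n^{1/4}(\ln n)^{-\beta}\big).
\end{gathered}\tag{2}
$$

It asserts that $\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L}$ and $\|(\widetilde\rho_{k_n}-\rho)X_{n-1}\|$ tend to zero almost surely.

Since $C_k^{-1}\le\Lambda_k\le\sum_{j\le k}a_j$ and $C_k\le C_1$, the last condition in (2) implies

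$$
C_{k_n}^{-1}\le\Lambda_{k_n}=\mathcal O\big(n^{1/4}(\ln n)^{-\beta}\big).\tag{3}
$$

The following result therefore applies whenever the hypotheses of AL hold.

**Proposition 1.** *Suppose that **A1–A3** hold and that, for some $\beta>1/2$,*

$$
C_{k_n}^{-1}=\mathcal O\big(n^{1/2}(\ln n)^{-\beta}\big).\tag{4}
$$

*Then*

$$
\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L}\longrightarrow0\quad\text{a.s.}
$$

*Moreover, $\|(\widetilde\rho_{k_n}-\rho)X_{n-1}\|\to0$ in probability, and almost surely if $\|X_0\|$ is bounded.*

### 2.3. The plug-in predictor with unbounded observations

AL deduces the prediction assertion from the fact that each $\|X_{n-1}\|$ is almost surely finite. This is not enough, because the sequence may be unbounded. What matters is the part of the forecast that truncation discards, whose norm is

$$
\tau_n=\Big(\sum_{j>k_n}\rho_j^2\langle X_{n-1},\phi_j\rangle^2\Big)^{1/2}.
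$$

**Proposition 2.** *Under **A1–A3** and (3), and in particular under the hypotheses of AL,*

$$
\|(\widetilde\rho_{k_n}-\rho)X_{n-1}\|=\tau_n+o(1)\quad\text{a.s.}
$$

*Hence the prediction error tends to zero almost surely if and only if $\tau_n$ does.*

**Proposition 3.** *There is an ARH(1) process with finite moments of all orders which satisfies **A1–A3**, **A5** and (2) for $k_n=\lceil\ln n\rceil$, and for which*

$$
\limsup_{n\to\infty}\|(\widetilde\rho_{k_n}-\rho)X_{n-1}\|=\infty\quad\text{a.s.}
$$

## 3. Comparison with the original proof

The proof in AL splits the error into five terms. It uses three results of Bosq (2000): almost sure rates for $C_n$ and $D_n$, an eigenvector perturbation inequality, and an exponential inequality for bounded processes. From these it derives uniform rates for the sign-corrected eigenvectors and for the diagonal coefficients of $D_n$. These are Lemma 2 and Corollary 2 of its supplement, and both assume that $\|X_0\|$ is bounded.

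The proof of Proposition 1 consists of one deterministic inequality, (7) below, and one strong law, which is proved in full. It relies on four textbook facts:

* **Weierstrass' theorem.** A continuous function on a compact interval is a uniform limit of polynomials.
* **Weyl's inequality.** The $j$th largest eigenvalues of two positive compact operators $A$ and $B$ differ by at most $\|A-B\|_{\mathcal L}$.
* **Martingale convergence.** An $L^2$-bounded martingale in a separable Hilbert space converges almost surely.
* **Kronecker's lemma.** If $0<b_n\uparrow\infty$ and $\sum_i x_i/b_i$ converges in a Banach space, then $\|\sum_{i\le n}x_i\|=o(b_n)$.

The shorter argument also allows more components. If $C_j=cj^{-\gamma}$ with $\gamma>1$, and $k_n=\lceil n^\theta\rceil$, then (2) requires $\theta<1/(8\gamma+8)$. Condition (4) holds for all $\theta<1/(2\gamma)$. In addition, the proof uses only $\rho_j\to0$, so $\rho$ may be compact rather than Hilbert–Schmidt.

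# Supplementary Material

## S.1. Proof of Proposition 1

Let $R_n=D_n-\rho C_n$ be the usual residual of the normal equation. Lemma 1 in Section S.2 shows that

$$
\delta_n:=\|C_n-C\|_{\mathcal S}+\|R_n\|_{\mathcal S}=o\big(n^{-1/2}(\ln n)^\beta\big)\quad\text{a.s.}\tag{5}
$$

Fix an outcome for which (5) holds. By (4), $\delta_n/C_{k_n}\to0$, so Weyl's inequality gives $C_{n,k_n}/C_{k_n}\to1$. Take $n$ large enough that $C_{n,k_n}>0$. Since $D_n\phi_{n,j}=C_{n,j}\,\rho\phi_{n,j}+R_n\phi_{n,j}$, definition (1) yields

$$
\big|\widetilde\rho_{n,j}-\langle\rho\phi_{n,j},\phi_{n,j}\rangle\big|\le\frac{\delta_n}{C_{n,k_n}},\qquad j\le k_n.\tag{6}
$$

Define $f$ on $[0,\infty)$ by $f(0)=0$ and $f(C_j)=\rho_j$, taking it affine on each $[C_{j+1},C_j]$ and constant on $[C_1,\infty)$. This is possible because the $C_j$ decrease strictly to zero. The function is continuous, also at zero, because $\rho_j\to0$. We have

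$$
f(C)=\rho,\qquad f(C_n)=\sum_{j\ge1}f(C_{n,j})\,\phi_{n,j}\otimes\phi_{n,j}.
$$

The operator $\widetilde\rho_{k_n}-f(C_n)$ is diagonal in the basis $\{\phi_{n,j}\}$, so its norm is the supremum of the moduli of its diagonal entries.

* For $j\le k_n$, the entry is $\widetilde\rho_{n,j}-\langle f(C_n)\phi_{n,j},\phi_{n,j}\rangle$. By (6), its modulus is at most $\delta_n/C_{n,k_n}+\|f(C_n)-f(C)\|_{\mathcal L}$.
* For $j>k_n$, the entry is $-f(C_{n,j})$, and $0\le C_{n,j}\le C_{n,k_n}$.

The triangle inequality now gives

$$
\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L}\le\frac{\delta_n}{C_{n,k_n}}+\max_{[0,\,C_{n,k_n}]}|f|+2\|f(C_n)-f(C)\|_{\mathcal L}.\tag{7}
$$

The first term tends to zero because $\delta_n=o(C_{k_n})$ and $C_{n,k_n}\sim C_{k_n}$. The second tends to zero because $C_{n,k_n}\to0$ and $f(0)=0$. For the third, let $M$ bound the operator norms of $C$ and of all the $C_n$. For any polynomial $p$,

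$$
\|f(C_n)-f(C)\|_{\mathcal L}\le2\max_{[0,M]}|f-p|+\|p(C_n)-p(C)\|_{\mathcal L}.
$$

The last norm tends to zero since $C_n\to C$, and the maximum can be made arbitrarily small by Weierstrass' theorem. Thus $\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L}\to0$.

Finally, $\|(\widetilde\rho_{k_n}-\rho)X_{n-1}\|\le\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L}\|X_{n-1}\|$. The law of $\|X_{n-1}\|$ does not depend on $n$, so the product tends to zero in probability. If $\|X_0\|$ is bounded, then $\sup_n\|X_n\|<\infty$ a.s. by stationarity, and the product tends to zero almost surely. $\blacksquare$

## S.2. Asymptotic properties of the empirical operators

We claim no novelty for the next lemma. Its proof applies the standard martingale strong law to the autoregressive representation of Bosq (1999).

**Lemma 1.** *Under **A3**, relation (5) holds for every $\beta>1/2$.*

**Proof.** Let $\mathcal F_i=\sigma(\varepsilon_l,\ l\le i)$ and $Z_i=X_i\otimes X_i-C$. Since $\varepsilon_i$ is centred and independent of $\mathcal F_{i-1}$,

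$$
\mathrm E\{X_i\otimes X_i\mid\mathcal F_{i-1}\}=\rho(X_{i-1}\otimes X_{i-1})\rho^*+\mathrm E\{\varepsilon_0\otimes\varepsilon_0\}.
$$

Subtracting expectations gives $\mathrm E\{Z_i\mid\mathcal F_{i-1}\}=\rho Z_{i-1}\rho^*$. Hence

$$
U_i=X_{i-1}\otimes\varepsilon_i,\qquad V_i=Z_i-\rho Z_{i-1}\rho^*
$$

are stationary martingale differences in $\mathcal S(H)$. They are square integrable by **A3**, as is $Z_i$.

Put $b_n=n^{1/2}(\ln n)^\beta$, so that $\sum_{n\ge2}b_n^{-2}<\infty$. The series $\sum_{i\ge2}U_i/b_i$ and $\sum_{i\ge2}V_i/b_i$ converge a.s., because their partial sums are $L^2$-bounded martingales. The series $\sum_{i\ge2}\|Z_i\|_{\mathcal S}^2/b_i^2$ has finite expectation, so its terms tend to zero a.s. With Kronecker's lemma we obtain, almost surely in $\mathcal S(H)$,

$$
\sum_{i=1}^nU_i=o(b_n),\qquad\sum_{i=1}^nV_i=o(b_n),\qquad Z_n=o(b_n).
$$

Let $S_n=\sum_{i=0}^{n-1}Z_i=n(C_n-C)$. Summing the definition of $V_i$ gives

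$$
S_n-\rho S_n\rho^*=\sum_{i=1}^nV_i+Z_0-Z_n=o(b_n).
$$

The left side has norm at least $(1-\|\rho\|_{\mathcal L}^2)\|S_n\|_{\mathcal S}$, so $S_n=o(b_n)$. Substituting $X_{i+1}=\rho X_i+\varepsilon_{i+1}$ in $D_n$ then gives

$$
(n-1)R_n=\sum_{i=1}^{n-1}U_i+\rho\Big(\frac{S_n}n-Z_{n-1}\Big)=o(b_n).
$$

Therefore $\delta_n=o(b_n/n)$, which is (5). $\blacksquare$

This completes the proof of Proposition 1, which does not depend on the remaining sections.

## S.3. Almost sure behaviour of the plug-in predictor

### S.3.1. Proof of Proposition 2

Write $k=k_n$ and $\Pi_k=\sum_{j\le k}\phi_j\otimes\phi_j$. By (3) and (5), $\Lambda_k\delta_n=o(n^{-1/4})$ a.s. Take $n$ large enough that $\Lambda_k\delta_n\le1/2$, and set

$$
w_{jl}=\langle\phi_{n,j},\phi_l\rangle,\qquad J=\{(j,l):j\ne l,\ \min(j,l)\le k\},\qquad W=\Big(\sum_{(j,l)\in J}w_{jl}^2\Big)^{1/2}.
$$

We have $C_k\ge1/\Lambda_k$, and $|C_j-C_l|\ge1/\Lambda_k$ on $J$. By Weyl's inequality, $C_{n,k}\ge1/(2\Lambda_k)$, and $|C_{n,j}-C_l|\ge1/(2\Lambda_k)$ on $J$. Since

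$$
\langle(C_n-C)\phi_{n,j},\phi_l\rangle=(C_{n,j}-C_l)w_{jl},
$$

summing squares over $J$ yields $W\le2\Lambda_k\delta_n\le1$.

Let $T=\sum_{j\le k}\rho_j\,\phi_{n,j}\otimes\phi_{n,j}$. The entries

$$
\langle(T-\rho\Pi_k)\phi_{n,j},\phi_l\rangle=(\rho_j\mathbf 1_{j\le k}-\rho_l\mathbf 1_{l\le k})w_{jl}
$$

vanish outside $J$, so $\|T-\rho\Pi_k\|_{\mathcal S}\le2W$. For $j\le k$,

$$
|\langle\rho\phi_{n,j},\phi_{n,j}\rangle-\rho_j|=\Big|\sum_{l\ne j}(\rho_l-\rho_j)w_{jl}^2\Big|\le2W^2\le2W.
$$

Together with (6), this gives $\|\widetilde\rho_{k_n}-T\|_{\mathcal L}\le2W+2\Lambda_k\delta_n$. Hence

$$
\|\widetilde\rho_{k_n}-\rho\Pi_k\|_{\mathcal L}\le10\Lambda_k\delta_n=o(n^{-1/4})\quad\text{a.s.}
$$

By **A3**, $\sum_{n\ge1}P(\|X_{n-1}\|^4>n)\le\mathrm E\|X_0\|^4<\infty$. The Borel–Cantelli lemma gives $\|X_{n-1}\|=\mathcal O(n^{1/4})$ a.s., and so $(\widetilde\rho_{k_n}-\rho\Pi_k)X_{n-1}\to0$ a.s. Since $\tau_n=\|(\rho-\rho\Pi_k)X_{n-1}\|$, the result follows. $\blacksquare$

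**Remark 1.** For a Gaussian process, $\mathrm E\exp(c\|X_0\|^2)<\infty$ for some $c>0$, so Borel–Cantelli gives $\|X_n\|=\mathcal O(\sqrt{\ln n})$ a.s. Then $\tau_n\to0$ a.s. whenever $\sup_{j>k_n}|\rho_j|=o((\ln n)^{-1/2})$. This covers the diagonal simulations of AL with $\rho_j=c_2j^{-11/10}$ and $k_n=\lceil\ln n\rceil$.

### S.3.2. Proof of Proposition 3

Let $g_{n,j}$, for $n\in\mathbb Z$ and $j\ge0$, be independent standard normal variables. Define

$$
\rho_j=\frac1{2j},\qquad\sigma_j=\frac{(1-\rho_j^2)^{1/2}}j,\qquad\varepsilon_n=e^{g_{n,0}-1}\sum_{j\ge1}\sigma_jg_{n,j}\phi_j.
$$

The innovations are i.i.d. and centred. They have moments of all orders, and hence so does $X_0$. Since $\mathrm Ee^{2g_{n,0}-2}=1$, their covariance operator is $\sum_j\sigma_j^2\,\phi_j\otimes\phi_j$. Thus $C$ is diagonal with $C_j=\sigma_j^2/(1-\rho_j^2)=j^{-2}$, and **A1–A3** hold.

Given $\mathcal F_{i-1}$ and $g_{i,0}$, the vector $X_i$ is Gaussian with injective covariance. It therefore lies outside the span of $X_0,\dots,X_{i-1}$ almost surely. So $C_n$ has rank $n$, and **A5** holds. Also

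$$
\Lambda_k=\mathcal O(k^3),\qquad kC_k=1/k,\qquad C_k^{-1}\sum_{j\le k}a_j=\mathcal O(k^6),
$$

so (2) holds for $k_n=\lceil\ln n\rceil$.

Take $j=j_n=k_{n+1}+1$, which exceeds both $k_n$ and $k_{n+1}$. Then

$$
\tau_n+\tau_{n+1}\ge\rho_j\big(|\langle X_{n-1},\phi_j\rangle|+|\langle X_n,\phi_j\rangle|\big)\ge\rho_j|\langle\varepsilon_n,\phi_j\rangle|\ge\frac{e^{g_{n,0}-1}|g_{n,j}|}{4j^2}.
$$

The events $\{g_{n,0}\ge\sqrt{\ln n},\ |g_{n,j_n}|\ge1\}$ are independent. Their probabilities are of exact order $(n\ln n)^{-1/2}$, which is not summable. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. Since $e^{\sqrt{\ln n}}/j_n^2\to\infty$, we get $\limsup_n\tau_n=\infty$ a.s. Proposition 2 completes the proof. $\blacksquare$

## S.4. Two related statements

**Remark 2 (the auxiliary bound).** The supplement of AL appends an inequality to its Proposition 2. Put $d_j=\langle D_n\phi_{n,j},\phi_{n,j}\rangle/C_j$, and let $\phi'_{n,j}=\pm\phi_j$ carry the sign of $\langle\phi_{n,j},\phi_j\rangle$. The inequality reads

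$$
\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L}\le\max_{j\le k_n}|\widetilde\rho_{n,j}-d_j|+2\sum_{j\le k_n}|d_j|\,\|\phi_{n,j}-\phi'_{n,j}\|+\max_{j\le k_n}|d_j-\rho_j|+\sup_{j>k_n}|\rho_j|.
$$

To obtain it, pass from $\widetilde\rho_{k_n}$ to $\rho$ through $\sum_{j\le k_n}d_j\,\phi_{n,j}\otimes\phi_{n,j}$, then $\sum_{j\le k_n}d_j\,\phi'_{n,j}\otimes\phi'_{n,j}$, then $\rho\Pi_{k_n}$. Apply the triangle inequality, together with $\|u\otimes u-v\otimes v\|_{\mathcal L}\le2\|u-v\|$ for unit vectors $u,v$.

**Remark 3 (known eigenvectors).** Proposition 1 of AL concerns

$$
\widehat\rho_{k_n}=\sum_{j\le k_n}\widehat\rho_{n,j}\,\phi_j\otimes\phi_j,\qquad
\widehat\rho_{n,j}=\frac{\langle D_n\phi_j,\phi_j\rangle}{\langle C_n\phi_j,\phi_j\rangle}=\rho_j+\frac{\langle R_n\phi_j,\phi_j\rangle}{\langle C_n\phi_j,\phi_j\rangle}.
$$

Whenever $\delta_n<C_{k_n}$, the last expression gives

$$
\sup_{j>k_n}|\rho_j|\le\|\widehat\rho_{k_n}-\rho\|_{\mathcal L}\le\sup_{j>k_n}|\rho_j|+\frac{\delta_n}{C_{k_n}-\delta_n}.\tag{8}
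$$

By Lemma 1, this estimator is also strongly consistent under **A1–A3** and (4).

Assuming **A1–A3** and $\langle X_0,\phi_j\rangle\ne0$ a.s. for all $j$, AL claims the rate $o(n^{-1/4}(\ln n)^\beta)$, and almost sure convergence of the predictor, for every $k_n\to\infty$ with $k_n<n$. The example of Section S.3.2 satisfies these assumptions and refutes both claims. Its estimation error is at least $1/(2k_n+2)$, and its prediction error is at least $\tau_n$. If $C_{k_n}^{-1}=\mathcal O(n^{1/4})$, then (5) and (8) show that the claimed rate holds exactly when $\sup_{j>k_n}|\rho_j|=o(n^{-1/4}(\ln n)^\beta)$.
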